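# Online Learning: Minimal Sufficient Statistics and the Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the past must an online learner remember? We answer this question for every class of bounded functions. Up to logarithms in the horizon $n$, the optimal regret with a statistic of size $s$ is the sequential Rademacher complexity plus $n$ times the largest scale at which the *convex hull* of the class shatters $s$ points. A Burkholder function evaluated on a weighted subsample attains this bound. We prove a parallel characterization for the square loss over finite classes.

We also obtain an online Pitman–Koopman–Darmois theorem, which holds even for learners with hidden randomness, and show that additive statistics are governed by Kolmogorov widths and can be quadratically too large. Finally, we close the gap in the memory–regret tradeoff for experts against an adaptive adversary.

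## 1 Introduction

Foster, Rakhlin and Sridharan (2018) asked which summaries of the data an online learner should keep. They showed that if regret is controlled by an additive statistic obeying a martingale inequality, then a Burkholder function of that statistic yields an algorithm. Their method takes the statistic as given. It leaves open which classes have small statistics, how small these can be, and whether additivity is a restriction.

Without a memory constraint, regret is characterized by the sequential Rademacher complexity $\mathfrak R_n(\mathcal F)$ (Rakhlin, Sridharan and Tewari, 2015). With one, the results we know of treat particular problems, such as bit prediction (Meron and Feder, 2004) and experts (Srinivas et al., 2022; Woodruff, Zhang and Zhou, 2023; Peng and Rubinstein, 2023). For i.i.d. data there are sharp bounds for parities (Raz, 2016; arXiv:2612.49123, 2612.50783) and a partial characterization (Gonen, Lovett and Moshkovitz, 2020).

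We give a characterization for arbitrary classes and adversarial sequences. Ignoring logarithms, it reads

$$\text{optimal regret with a statistic of size } s\ \approx\ \mathfrak R_n(\mathcal F)+n\,a_s(\mathcal F),$$

where $a_s$ is the largest scale at which $\operatorname{conv}\mathcal F$ shatters $s$ points.

The convex hull appears because an adversary can fix any mixture of comparators and punish the learner wherever its predictions differ from that mixture. The states must therefore describe all mixtures. Conversely, if the hull shatters no large set, then every long list of examples contains an approximate linear dependence, which lets us delete part of the list.

Sections 3 and 4 develop this result, and Section 5 extends the principle to fast rates. Section 7 contains the lower bounds, including those for hidden randomness, additive statistics and experts.

## 2 Problem Setup and Sufficient Statistics

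Let $\mathcal F$ be a nonempty class of functions $\mathcal X\to[-1,1]$, and let $n\ge3$. In round $t$ the learner sees $x_t$, predicts $\hat y_t\in[-1,1]$, and sees $y_t\in[-1,1]$. Put

$$\mathrm{Reg}_n(f)=\sum_{t=1}^n\big(\ell(\hat y_t,y_t)-\ell(f(x_t),y_t)\big).$$

The regret of a strategy is $\mathbb E\sup_f\mathrm{Reg}_n(f)$. The adversary is *adaptive*: it chooses $(x_t,y_t)$ knowing all earlier rounds. We call it *informed* if it also sees $\hat y_t$ before choosing $y_t$. Unless stated otherwise, $\ell$ is the absolute loss, which equals $1-\hat yy$ for $y=\pm1$.

**Definition 1.** A *strategy* has a fixed initial state $\zeta_0$, a private seed $\omega$ of unlimited length, and arbitrary maps

$$\hat y_t=P_t(\zeta_{t-1},x_t,\omega),\qquad \zeta_t=T_t(\zeta_{t-1},x_t,\hat y_t,y_t,\omega).$$

The state is a *statistic* if the maps $T_t$ ignore $\omega$ and each prediction uses fresh coins. It has *$S$ bits* if each $\zeta_t$ takes at most $2^S$ values. It has *size $s$* if it consists of at most $s$ past inputs and $s\lceil\log_2n\rceil$ bits.

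At finite precision, this covers both the additive and the non-additive statistics of Foster et al. (2018). We write $\mathrm{Reg}(n,s)$ for the minimax regret over statistics of size $s$.

**Additional notation.** The letters $c,C$ denote positive absolute constants. With independent uniform signs $\epsilon_t$ and a supremum over predictable $\mathcal X$-valued processes,

$$\mathfrak R_n(\mathcal F)=\sup_{\mathbf x}\mathbb E\sup_f\sum_{t=1}^n\epsilon_tf(\mathbf x_t(\epsilon_{1:t-1})).$$

Let $e_x$ be the function $f\mapsto f(x)$ on $\mathcal F$. For bounded $\theta:\mathcal F\to\mathbb R$, let $\operatorname{osc}\theta=\sup\theta-\inf\theta$.

**Definition 2.** The *shattering profile of the hull* is

$$a_k=a_k(\mathcal F)=\sup_{x_1,\dots,x_k}\ \inf_{\|u\|_1=1}\operatorname{osc}\Big(\sum_{i=1}^ku_ie_{x_i}\Big).$$

Let $B\subset\mathbb R^k$ be the closed convex hull of $\{(f(x_i))_{i\le k}:f\in\mathcal F\}$. The infimum above is the largest $\alpha$ with $[-\alpha,\alpha]^k\subset B-B$. The sequence $a_k$ is nonincreasing. We round non-integer indices up.

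## 3 The Size of a Minimal Statistic

**Theorem 1.** *For every class $\mathcal F$ and all $C\log n\le s\le n$,*

$$c\big(\mathfrak R_n(\mathcal F)+n\,a_{Cs\log n}\big)\ \le\ \mathrm{Reg}(n,s)\ \le\ \mathfrak R_n(\mathcal F)+Cn\log n\cdot a_{s/(C\log n)}+C.$$

*The upper bound is attained deterministically, for every convex 1-Lipschitz loss. Against an informed adversary, the lower bound holds for all strategies of size $s$, including those with hidden randomness.*

Neither $|\mathcal X|$ nor $|\mathcal F|$ enters, and both may be infinite. Up to logarithms in size and regret, the smallest statistic that preserves the minimax rate has size $\min\{k:na_k\le\mathfrak R_n(\mathcal F)+1\}$.

The theorem follows from Propositions 1 and 2 below. Its upper bound rests on two lemmas. The first turns a failure of shattering into a partial coloring.

**Lemma 1.** *Let $K\subset\mathbb R^m$ be compact, convex and symmetric. Suppose some $\sigma\in\{\pm1\}^m$ differs from every point of $K$ in more than $m/10$ coordinates. Then for every $u\in\mathbb R^m$ there is $\chi\in[-1,1]^m$, with more than $m/10$ entries in $\{\pm1\}$, such that*

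$$\sup_{v\in K}\Big|\sum_i\chi_iu_iv_i\Big|\le\|u\|_1.$$

**Lemma 2.** *Let $\alpha>a_k$, and let $\theta=\sum_iu_ie_{x_i}$ have at least $40k$ nonzero terms. There is a reweighting $\theta'=\sum_iu_i'e_{x_i}$ with at least $k$ fewer nonzero terms such that*

$$\|u'\|_1\le\|u\|_1,\qquad \operatorname{osc}(\theta'-\theta)\le\alpha\|u\|_1.$$

Obtaining partial colorings by linear optimization is an idea of Eldan and Singh (2018). Our use of the Sauer–Shelah lemma in Lemma 2 is in the spirit of Elton (1983).

## 4 The Compressed Burkholder Algorithm

We combine the conditional value function of Rakhlin, Shamir and Sridharan (2012) and Foster et al. (2018) with merge-and-reduce (Bentley and Saxe, 1980). Karnin and Liberty (2019) use the latter to build discrepancy coresets for offline learning.

Fix a penalty $\mathcal A:\mathcal F\to[0,\infty)$ and define

$$\mathbf U_t(\theta)=\sup_{\mathbf x}\mathbb E\sup_f\Big[\theta(f)+\sum_{r=t+1}^n\epsilon_rf(\mathbf x_r)-\mathcal A(f)\Big].$$

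The algorithm keeps at most one weighted list of inputs at each level $j\le\log_2n$. Let $\theta$ be the sum of $u_ie_{x_i}$ over all stored terms. In round $t$:

1. Predict $\hat y_t=\frac12\big(\mathbf U_t(\theta+e_{x_t})-\mathbf U_t(\theta-e_{x_t})\big)$.
2. With $\delta_t=\partial\ell(\hat y_t,y_t)$, create a level-0 list containing $-\delta_te_{x_t}$.
3. While two lists share a level, merge them into one list at the next level. Apply Lemma 2, with $\alpha=a_k+n^{-2}$, until this list has fewer than $40k$ terms.
4. Round all weights toward zero to multiples of $n^{-2}$.

**Proposition 1.** *The state is a statistic of size $O(k\log n)$. For every convex 1-Lipschitz loss, every sequence and every $f$,*

$$\mathrm{Reg}_n(f)\le\mathcal A(f)+\mathbf U_0(0)+40\,a_kn\log_2n+C.$$

**Proof.** A list at level $j$ has total absolute weight at most $2^j$. Each weight therefore takes $O(\log n)$ bits, which gives the size bound.

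The function $\mathbf U_t$ is convex and satisfies $\mathbf U_t(\theta+\phi)\le\mathbf U_t(\theta)+\sup\phi$. In particular $|\hat y_t|\le1$. The convex map $\delta\mapsto\delta\hat y_t+\mathbf U_t(\theta-\delta e_{x_t})$ has equal values at $\pm1$, so

$$\delta_t\hat y_t+\mathbf U_t(\theta-\delta_te_{x_t})\le\mathbb E_\epsilon\mathbf U_t(\theta+\epsilon e_{x_t})\le\mathbf U_{t-1}(\theta).$$

Let $\phi_1,\phi_2,\dots$ be the changes to $\theta$ made in steps 3 and 4, and let $\theta_n$ be its final value. Telescoping gives

$$\sum_t\delta_t\hat y_t+\theta_n(f)-\mathcal A(f)\le\mathbf U_0(0)+\sum_r\sup\phi_r.$$

Here $\theta_n(f)=-\sum_t\delta_tf(x_t)+\sum_r\phi_r(f)$. By convexity of the loss,

$$\mathrm{Reg}_n(f)\le\mathcal A(f)+\mathbf U_0(0)+\sum_r\operatorname{osc}\phi_r.$$

At most $n/2^j$ lists are created at level $j\ge1$. Each needs at most 40 applications of Lemma 2, so each level contributes at most $40\alpha n$. Rounding contributes at most 2. ∎

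For $\mathcal A=0$ we have $\mathbf U_0(0)=\mathfrak R_n(\mathcal F)$. In general, $\mathbf U_0(0)\le0$ whenever $\mathcal A$ is achievable for the absolute loss (Foster et al., 2015). Every such comparator-dependent bound therefore survives compression at the same additive cost.

## 5 Example: Fast Rates for the Square Loss

Under a curved loss, a mixture of comparators pays for its variance, so the learner need not match its mean precisely. The right quantity is the number of bits needed to describe a predictor that does as well as a given mixture.

**Definition 3.** A function $p:\mathcal X\to[-1,1]$ *$\varepsilon$-dominates* a distribution $\pi$ on $\mathcal F$ if

$$(p(x)-y)^2\le\mathbb E_{f\sim\pi}(f(x)-y)^2+\varepsilon\qquad\text{for all }x\in\mathcal X,\ y\in[-1,1].$$

Let $2^{H(\varepsilon)}$ be the least size of a set that contains an $\varepsilon$-dominating function for every $\pi$.

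**Theorem 2.** *Let $\mathcal X$ and $\mathcal F$ be finite, with $|f|\le1/4$ for all $f$. Let $L=\log(n|\mathcal X||\mathcal F|)$ and $\varepsilon\ge1/n$. Under the square loss:*

1. *Every statistic with fewer than $H(\varepsilon)-\log_2n$ bits has worst-case regret at least $\varepsilon n$.*
2. *Some statistic with $C(H(\varepsilon)+1)L^{11}$ bits has regret at most $18\log|\mathcal F|+CL^8\varepsilon n$.*

Thus learning takes essentially no more memory than describing a good response to each prior. The proof charges compression errors to the negative quadratic term in the regret. The same term drives the offset complexities of Rakhlin and Sridharan (2014).

## 6 Further Examples

**Point functions.** Let $\mathcal F$ consist of the indicators of single points of an infinite domain. At distinct points, $\operatorname{osc}(\sum u_ie_{x_i})\ge\|u\|_\infty$, with equality for constant $u$. Hence $a_k=1/k$ and $\mathrm{Reg}(n,s)=\tilde\Theta(\sqrt n+n/s)$.

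**Matrix completion.** Let $\mathcal F$ be the unit nuclear-norm ball of $d\times d$ matrices, with entries as inputs. Then $\operatorname{osc}$ is twice the spectral norm $\|\cdot\|_\sigma$. Let $d\le k\le d^2$. Random signs on any $k$ entries have expected spectral norm $O(\sqrt d)$. If the entries lie in $\lceil k/d\rceil$ rows, then $\|u\|_\sigma\ge\|u\|_1/\sqrt{k\lceil k/d\rceil}$. So $a_k\asymp\sqrt d/k$, and

$$\mathrm{Reg}(n,s)=\tilde\Theta\big(\sqrt n+n\sqrt d/s\big)\qquad\text{for }Cd\log n\le s\le\min\{n,\,cd^2/\log n\}.$$

**Parities.** For the characters of $\{0,1\}^d$ and $k<2^d$, orthogonality and random signs give $2/\sqrt k\le a_k\le C\sqrt{d/k}$. For $n\le2^{d/2}$ and large $d$, regret $O(\sqrt{dn})$ therefore needs size $\Omega(n/(d\log n))$. The data can barely be compressed.

The square loss behaves very differently on the same class, scaled by $1/4$. Khanna, Putterman and Sudan (2024) show that a weighted binary linear code of dimension $D$ has a reweighted set of $\tilde O(D)$ coordinates preserving all codeword weights within $1\pm1/30$. Apply this to the code of affine functions of the parity, weighted by $\pi$. The mean of the normalized sparse mixture is within $\frac25\operatorname{Var}_\pi f(x)$ of $\mathbb E_\pi f(x)$, so it dominates $\pi$. Rounding the weights gives $H(1/n)\le\mathrm{poly}(d)\log n$, so memory and regret can both be $\mathrm{poly}(d,\log n)$.

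## 7 Necessary Conditions

**Proposition 2.** *Let $m\ge1$ and suppose $\rho=a_m2^{-S/m}>0$. The following lower bounds hold on a fixed set of $m$ inputs, with outcomes in $\{\pm1\}$.*

1. *Every $S$-bit statistic can be forced to have regret at least $c\rho n$. So can every $S$-bit strategy, if the adversary is informed.*
2. *If $n\ge Cm/\rho^2$, an adaptive adversary can force regret at least $c\rho^2n$ on every $S$-bit strategy.*

The square in part 2 cannot be removed. The example hides the state behind noisy predictions, an idea used by Hassidim et al. (2020) and Peng and Rubinstein (2023).

**Proposition 3.** *For small $\alpha$, let $m=\lceil3\log_2(1/\alpha)\rceil$ and $\mathcal F=\{\pm\alpha\}^{[m]}$, so that $a_m=2\alpha$. For binary outcomes and $n\ge\alpha^{-2}$, some $m$-bit strategy has regret at most $C\alpha^2\log^{5/2}(1/\alpha)\,n$ against every adaptive adversary.*

The classical Pitman–Koopman–Darmois theorem says that, under regularity conditions, only exponential families have sufficient statistics of bounded dimension. Its online counterpart needs no regularity.

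**Corollary 1.** *For any class $\mathcal F$, the following are equivalent as $n\to\infty$.*

1. *The span of $\mathcal F$ is finite-dimensional.*
2. *A statistic with $O(\log n)$ bits achieves regret $O(\sqrt n)$.*
3. *For some $\beta>0$, a strategy with $O(\log n)$ bits achieves regret $O(n^{1-\beta})$.*

**Additive statistics.** Following Foster et al. (2018), say that $\mathbf T:\mathcal X\times[-1,1]^2\to\mathbb R^m$ *certifies* regret $A$ if some $V:\mathbb R^m\to\mathbb R$ has two properties. First, on all sequences,

$$\sup_f\mathrm{Reg}_n(f)-A\le V\Big(\sum_{t=1}^n\mathbf T(x_t,\hat y_t,\delta_t)\Big).$$

Second, the right side has nonpositive mean whenever $(\delta_t)$ is a $[-1,1]$-valued martingale difference sequence and $(x_t,\hat y_t)$ is predictable. Let $A_n(\mathbf T)$ be the infimum of such $A$. We require $\mathbf T(x,0,\pm1)$ to be rational, since one real coordinate could otherwise encode all counts.

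**Theorem 3.** *Let $\mathcal X$ be finite, and let $w_m=\inf_{\dim E\le m}\sup_f\inf_{g\in E}\|f-g\|_\infty$ be the Kolmogorov width of $\mathcal F$. Then, over $m$-dimensional $\mathbf T$,*

$$w_m\le\inf_{\mathbf T}\liminf_{n\to\infty}A_n(\mathbf T)/n\le w_{m-1}.$$

Foster et al. suggested handling nonlinear classes by approximate basis expansions. Asymptotically, additive statistics can do no better than this.

General statistics can. Point functions on at least $2m$ points have $w_m\ge1/(2\sqrt m)$, because any $m$-dimensional subspace of $\mathbb R^{2m}$ is at Euclidean distance at least $1/\sqrt2$ from some basis vector. On a large domain, average regret $\varepsilon$ thus needs $\Omega(\varepsilon^{-2})$ additive coordinates, while Theorem 1 with restarts needs size $\tilde O(\varepsilon^{-1})$. This mirrors the gap between counters and deterministic linear sketches in frequency estimation (Misra and Gries, 1982; Nelson, Nguyen and Woodruff, 2014).

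**Experts.** Finally, suppose the learner names one of $N$ experts and then sees a loss vector in $[0,1]^N$. Against adaptive adversaries, for $n\ge S\ge\sqrt N$, Peng and Rubinstein (2023) prove an upper bound of $\tilde O(n\sqrt N/S)$ and a lower bound of $\tilde\Omega(nN/S^2)$. Their upper bound is the truth.

**Theorem 4.** *If $\sqrt N\le S\le cN$ and $n\ge100S$, an adaptive adversary can force regret at least $cn\sqrt N/S$ on every $S$-bit strategy.*

## 8 Discussion

**Computation.** Our bounds concern the information carried between rounds. Evaluating $\mathbf U_t$ and finding the colorings may be expensive.

**What remains open.** When the state is hidden and the adversary is adaptive but not informed, our general bounds determine the average cost of memory only up to a square. Proposition 3 shows that the formula of Theorem 1 fails in that model. We also do not characterize hidden states against oblivious adversaries, or the exact tradeoff for losses other than the absolute and square losses.

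## A Proofs

### A.1 Proofs from Section 3

**Proof of Lemma 1.** The function $\Phi(\chi,v)=\sum_i\chi_iu_i(\sigma_i-v_i)$ has a saddle point $(\chi,v^*)$ on $[-1,1]^m\times K$, where $\chi$ maximizes and $v^*$ minimizes. Set $\chi_i=1$ wherever $u_i=0$.

Optimality of $\chi$ shows that the value is nonnegative and that $|\chi_i|=1$ whenever $v_i^*\ne\sigma_i$. Optimality of $v^*$ gives $\Phi(\chi,v)\ge0$ on $K$. Hence $\sum_i\chi_iu_iv_i\le\|u\|_1$, and symmetry of $K$ gives the absolute value. ∎

**Proof of Lemma 2.** Take a group of $m=20k$ nonzero terms. Let $B$ be the closed convex hull of $\mathcal F$ on their inputs, and let $K=(B-B)/\alpha$.

Suppose the hypothesis of Lemma 1 fails. Then every sign vector agrees with a point of $K$ on some set of $0.9m$ coordinates. There are at most $2^{0.47m}$ such sets, so one of them, $J$, serves at least $2^{0.53m}$ sign vectors. The projection of $K$ to $J$ then contains at least $2^{0.43m}$ sign vectors. Since $\sum_{i\le k}\binom mi\le2^{0.29m}$, the Sauer–Shelah lemma gives $k$ coordinates on which $K$ realizes all signs. This implies $a_k\ge\alpha$, a contradiction.

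So Lemma 1 supplies $\chi$. Replace $u_i$ on the group by $u_i(1+\chi_i)$ throughout, or by $u_i(1-\chi_i)$ throughout. Either choice changes $\theta$ by a function whose oscillation is at most $\alpha$ times the absolute weight of the group. The two choices change $\|u\|_1$ by $\pm\Delta$, where $\Delta=\sum_i\chi_i|u_i|$. One of them deletes more than $k$ terms.

Now take two disjoint groups. In the group with smaller $|\Delta|$, make the choice that deletes more than $k$ terms. In the other, make the choice that does not increase $\|u\|_1$. The net change in $\|u\|_1$ is nonpositive. ∎

**Proof of Theorem 1.** The upper bound is Proposition 1 with $\mathcal A=0$. Uniformly random labels on a predictable input process give the lower bound $\mathfrak R_n(\mathcal F)$.

On $m$ fixed inputs, a state of size $s$ has at most $s(\log_2(m+1)+\lceil\log_2n\rceil)$ bits. For $m=\lceil Cs\log n\rceil$ and $s\le n$, this is at most $m$. Proposition 2(1) then gives the lower bound $cna_m$. ∎

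### A.2 Proofs from Section 5

Write $H=H(\varepsilon)$. Suppose $p$ $\varepsilon$-dominates $\pi$, and let $g=\mathbb E_\pi f$. Taking $y=-\operatorname{sign}(p(x)-g(x))$ in Definition 3 gives

$$|p(x)-g(x)|\le\tfrac23\big(\operatorname{Var}_\pi f(x)+\varepsilon\big).\tag{1}$$

For round $i$, put $h_i(f)=f(x_i)-\hat y_i$ and $d_i=2(y_i-\hat y_i)$. Our predictions will satisfy $|\hat y_i|\le1/4$, so $|d_i|\le5/2$. The regret of the round is $d_ih_i-h_i^2$. For a list of rounds with positive weights $w_i$, define

$$\Lambda(f)=\sum_iw_id_ih_i(f),\qquad Q(f)=\sum_iw_ih_i(f)^2,\qquad W=\sum_iw_i.$$

**Lemma 3.** *Let $\gamma\in(0,1)$. Consider a list of $M$ rounds whose weights are within a factor 2 of each other, where $C(H+1)L^2/\gamma^2\le M\le n$. There are a nonnegative reweighting that deletes at least $M/80$ rounds and a number $\kappa$ such that $W'\le(1+\gamma)W$ and, on all of $\mathcal F$,*

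$$|\Lambda'-\Lambda-\kappa|+|Q'-Q|\le\gamma Q+CL^2\varepsilon W/\gamma.$$

**Proof.** Scale the weights into $[1,2]$ and set $\beta=(c\gamma/L)^2$. Let $f_0$ minimize $Q$. Write $h(f)=r+u(f)$, where $r=h(f_0)$ and $u_i(f)=f(x_i)-f_0(x_i)$. Then

$$\|r\|_2^2\le Q(f),\qquad \|u(f)\|_2^2\le4Q(f).$$

*Step 1: few rounds are sensitive.* Borrowing the term from Langberg and Schulman (2010), call $i$ *sensitive* if some $f_i$ satisfies

$$u_i(f_i)^2\ge\beta\|u(f_i)\|_2^2+10\varepsilon M.$$

Let $M_0$ be the number of sensitive rounds. For each of them put $\rho_i=|u_i(f_i)|\in[10\varepsilon M,1/2]$. Let $A_{ji}=u_j(f_i)/\rho_i$ for $j\ne i$, and $A_{ii}=0$. Each column of $A$ has squared norm at most $1/\beta$.

Let $q=\lfloor\beta M_0/100\rfloor$. By averaging over random subsets, some set $J$ of $q$ sensitive rounds satisfies

$$\sum_{j\in J}R_j\le q/100,\qquad\text{where }R_j=\sum_{i\in J}A_{ji}^2.$$

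Restrict $A$ to $J\times J$. For uniform $b\in\{0,1\}^J$, let $\pi_b$ give mass $10\varepsilon b_i/\rho_i$ to $f_i$ and the remaining mass to $f_0$. At $x_j$ its mean is $f_0(x_j)+10\varepsilon(\pm b_j+(Ab)_j)$, and its variance is at most $5\varepsilon(b_j+R_j)$.

Choose $p$ dominating $\pi_b$ from a fixed optimal set, and let

$$Z_j=\frac{p(x_j)-f_0(x_j)}{10\varepsilon}-\mathbb E(Ab)_j.$$

Suppose $R_j\le1/10$ and $|(Ab)_j-\mathbb E(Ab)_j|\le1/5$. Then (1) gives $|Z_j|\le0.3$ if $b_j=0$, and $|Z_j|>1/3$ if $b_j=1$. Since $\operatorname{Var}(Ab)_j=R_j/4$, Chebyshev's inequality shows that $p$ determines $b_j$ with error probability at most $10R_j$. The average error is at most $1/10$, so Fano's inequality gives $H\ge q/2$. Hence $M_0\le100(2H+1)/\beta$.

*Step 2: balanced groups.* Set aside the sensitive rounds and the at most $1/\beta$ rounds with $r_i^2>\beta\|r\|_2^2$. At least $M/2$ rounds remain. On these, $z_i(f)=u_i(f)^2+r_i^2$ satisfies

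$$z_i\le5\beta Q+10\varepsilon M,\qquad \sum_iz_i\le5Q.$$

Let $m=\lceil10(H+1)\rceil$. Draw $\lfloor M/(2m)\rfloor\ge1/\beta$ disjoint random groups of $m$ remaining rounds. By the Chernoff bound for sampling without replacement and a union bound, some draw satisfies, for every $f$ and every group $G$,

$$z_G:=\sum_{i\in G}z_i\le CL(\beta Q+\varepsilon M).\tag{2}$$

*Step 3: coloring one group.* Let $u_G$ be the restriction of $u$ to $G$. Let $B_G$ be the convex hull of the vectors $u_G(f)\min\{1,\varepsilon m/\|u_G(f)\|_2^2\}$, which include $u_G(f_0)=0$. Placing the missing mass on $f_0$ shows that each point of $B_G$ equals $\mathbb E_\pi u_G$ for some $\pi$ with $\mathbb E_\pi\|u_G\|_2^2\le\varepsilon m$.

By (1), $B_G$ is covered by $2^H$ balls of $\ell_1$-radius $4\varepsilon m/3$. So $K=(B_G-B_G)/(30\varepsilon)$ is covered by $4^H$ balls of radius $m/10$. A sign vector that agrees with a point of $K$ in $0.9m$ places agrees in sign with some center in $0.8m$ places. For a uniform sign vector, this has probability at most $4^He^{-0.18m}<1$.

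Lemma 1, with coefficients $w_id_i$, therefore gives a coloring $\chi$ of $G$ with

$$\Big|\sum_{i\in G}\chi_iw_id_iu_i(f)\Big|\le C(\varepsilon m+z_G).$$

Also $|\sum_{i\in G}\chi_iw_ih_i^2|\le4z_G$.

*Step 4: combining the groups.* Multiply each group's coloring by an independent random sign, and put $\chi_i=0$ elsewhere. By (2), $\sum_Gz_G^2\le CL(\beta Q+\varepsilon M)Q$. Hoeffding's inequality and a union bound give signs for which $|\sum_i\chi_iw_i|\le C\sqrt\beta M$ and, for all $f$,

$$\Big|\sum_i\chi_iw_id_iu_i\Big|+\Big|\sum_i\chi_iw_ih_i^2\Big|\le CL\big(\sqrt\beta\,Q+\varepsilon M/\sqrt\beta\big).$$

At least $M/40$ entries of $\chi$ are $\pm1$. After a global sign change, at least $M/80$ equal $-1$. Take $w_i'=w_i(1+\chi_i)$ and $\kappa=\sum_i\chi_iw_id_ir_i$. ∎

**Proof of Theorem 2.** *Part 1.* Over all rounds and states, the learner has at most $n2^S<2^H$ mean prediction functions. Some $\pi$ is $\varepsilon$-dominated by none of them. The adversary knows the state, so in each round it can play a pair $(x,y)$ witnessing the failure. By Jensen's inequality the regret is at least $\varepsilon n$.

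*Part 2: summaries.* Set $\gamma=c/L^3$ and $k=\lceil C(H+1)L^9\rceil$. Use the levels of Section 4, with each round entering at weight 1. After a merge, repeat the following while more than $k$ rounds remain. Discard weights below $n^{-2}$, and if the list is still too long, apply Lemma 3 to the most populous dyadic weight class.

While the total weight is at most $2n$, there are $O(L)$ classes, so each merge takes $O(L)$ applications. Round stored numbers toward zero to multiples of $n^{-5}$. The state has $O(kL^2)$ bits.

The summary of a dyadic block $I$ arises through $O(L^2)$ generations of applications to disjoint sub-blocks. Since $\gamma L^2$ is small, its weight stays below $2|I|$. Each generation changes $Q$, and changes $\Lambda$ up to a constant, by at most $\gamma Q+CL^5\varepsilon|I|$ in total. This bound absorbs the discarding and rounding errors, because $\varepsilon\ge1/n$.

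Let $\Lambda_I,Q_I$ be the exact sums over $I$, and let $\tilde\Lambda_I,\tilde Q_I$ be those of its summary. Summing over generations gives a constant $\kappa_I$ with

$$|\tilde\Lambda_I-\kappa_I-\Lambda_I|+|\tilde Q_I-Q_I|\le\gamma_0Q_I+\Delta|I|,\qquad \gamma_0=\frac1{20L},\quad\Delta=CL^7\varepsilon.\tag{3}$$

*Part 2: prediction.* For a block at level $j$, define

$$G_I=\tilde\Lambda_I-\kappa_I-(\tfrac12+2j\gamma_0)\tilde Q_I.$$

Let $G$ be the sum of $G_I$ over the current blocks. Predict the mean of $f(x_t)$ under weights proportional to $e^{G(f)/18}$. The constants $\kappa_I$ do not affect this prediction and need not be stored.

Consider the potential $\Phi=18\log\sum_fe^{G(f)/18}$. A new round adds $d_th_t-h_t^2/2$ to $G$, and $h_t$ has mean zero under the current weights. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb E\,e^{(d_th_t-h_t^2/2)/18}\le1-\tfrac1{36}\mathbb Eh_t^2+\tfrac9{324}\mathbb Eh_t^2=1.$$

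So a new round does not increase $\Phi$, apart from a rounding error below $\Delta$.

When $I'$ and $I''$ merge into $I$, (3) and the increase of $2\gamma_0$ in curvature give $G_I\le G_{I'}+G_{I''}+2\Delta|I|$. The final potential is therefore at most $18\log|\mathcal F|+C\Delta nL$.

Finally, $\frac12+(2j+1)\gamma_0\le1$, so (3) gives $\Lambda_I-Q_I\le G_I+\Delta|I|$. Summing over blocks yields $\mathrm{Reg}_n(f)\le\Phi+\Delta n$. ∎

### A.3 Proofs from Section 7

**Proof of Proposition 2.** Let $\alpha=a_m/2$. Choose $m$ inputs, labelled $1,\dots,m$, with $[-\alpha,\alpha]^m\subset B-B$. The inequality $\operatorname{vol}(B-B)\le4^m\operatorname{vol}B$ of Rogers and Shephard (1957) gives $\operatorname{vol}B\ge(\alpha/2)^m$.

The adversary draws $g$ uniformly from $B$ and draws the inputs $i_t$ independently and uniformly. By linearity, the regret is at least $\mathbb E\sum_ty_t(g_{i_t}-\hat y_t)$.

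*Part 1.* For a statistic, let $p_t\in\mathbb R^m$ be the vector of mean predictions in the current state. In the informed case, fix $\omega$ and let $p_t$ be the vector of actual predictions. In both cases the adversary can play $y_t=\operatorname{sign}(g_{i_t}-p_t(i_t))$, and round $t$ contributes $\mathbb E\|g-p_t\|_1/m$.

The vector $p_t$ lies in a set of at most $2^S$ points that does not depend on $g$. An $\ell_1$-ball of radius $rm$ has volume at most $(2er)^m$. For $r=\alpha2^{-S/m}/(8e)$, the balls around these points cover at most half of $B$. Each round thus contributes at least $r/2$.

*Part 2.* Let $p_t(i)$ be the conditional mean of $\hat y_t$ given $g$, the earlier rounds, and $i_t=i$. The adversary draws $y_t=\pm1$ with mean $b_t=(g_{i_t}-p_t(i_t))/2$. Round $t$ then contributes $2\mathbb Eb_t^2\ge0$.

Fix a block of $\tau=\lceil6000\,m4^{S/m}/\alpha^2\rceil$ rounds, and let $D=\sum_t\mathbb Eb_t^2$ over the block. We claim that $D>m$. Suppose not, and estimate $g$ by $Z_i=\frac m\tau\sum_t\mathbf 1\{i_t=i\}\hat y_t$. Then

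$$Z_i-g_i=\frac1\tau\sum_t(p_t(i)-g_i)+\frac1\tau\sum_t\big(m\mathbf 1\{i_t=i\}\hat y_t-p_t(i)\big).$$

The last sum consists of martingale differences with second moments at most $m$. Therefore

$$\tfrac1m\mathbb E\|Z-g\|_2^2\le(8D+2m)/\tau\le10m/\tau.$$

Gaussians maximize entropy for a given second moment, so

$$I(g;Z)\ge\frac m2\log\frac{\alpha^2\tau}{80\pi e\,m}>S\log2+m.$$

On the other hand, $Z$ is a function of $\omega$, the state at the start of the block, and the pairs $(i_t,y_t)$ in the block. The seed and state together carry at most $S\log2$ nats about $g$. Given $g$, $\omega$ and the entire past, the law of $(i_t,y_t)$ has expected relative entropy at most $\mathbb Eb_t^2$ from the uniform law. The chain rule gives $I(g;Z)\le S\log2+D$, a contradiction.

The regret is therefore at least $2m\lfloor n/\tau\rfloor\ge c\rho^2n$. ∎

**Proof of Proposition 3.** Restart every $\tau=\lfloor c/(m^2\alpha^2\log(1/\alpha))\rfloor$ rounds. Within an epoch, let $Y_i$ be the sum of the labels at input $i$. Let $v_i\in[-2\alpha,2\alpha]$ follow projected gradient ascent on these labels, from 0, with step $2\alpha/\lceil\sqrt\tau\rceil$. Its gain $G_i=\sum_{t:x_t=i}y_tv_i(t)$ is at least $2\alpha|Y_i|-C\alpha\sqrt\tau$.

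The learner secretly draws a uniform $J\in[m]$ and tracks only $v_J$, which takes at most $m$ bits. It predicts a random sign with mean $mv_J\mathbf 1\{x_t=J\}$. Its expected gain is $m\mathbb EG_J$.

The log-likelihood ratio of the transcript between two values of $J$ has increments $O(m\alpha)$ and conditional means $O(m^2\alpha^2)$. By Azuma's inequality, every value of $J$ has posterior probability at least $1/(2m)$ at the end of the epoch, except with probability $\alpha^2$. Thus

$$m\mathbb E|Y_J|\ge\tfrac12\mathbb E\sum_i|Y_i|-\alpha^2\tau.$$

The best comparator gains $\alpha\sum_i|Y_i|$, so each epoch has regret at most $Cm\alpha\sqrt\tau$. Summing over at most $2n/\tau$ epochs proves the claim. ∎

**Proof of Corollary 1.** Assume 1, and choose a basis $\varphi$ of the span from $\mathcal F$. Members of $\mathcal F$ have bounded coefficients, so $\mathfrak R_n=O(\sqrt n)$. Store $\sum_t\delta_t\varphi(x_t)$, rounded to multiples of $1/n$, and predict as in Section 4. The proof of Proposition 1 gives 2. Clearly 2 implies 3.

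If the span is infinite-dimensional, then for every $m$ some $m$ inputs make $B$ full-dimensional, so $a_m>0$. If $S\le K\log_2n$ and $m>2K$, Proposition 2(2) gives regret $\Omega(n^{1-2K/m})$. Taking $m$ large contradicts 3. ∎

**Proof of Theorem 3.** Fix $\eta>0$. For the upper bound, choose rational features $\varphi:\mathcal X\to\mathbb R^{m-1}$ and bounded vectors $b_f$ with $\|f-\langle b_f,\varphi\rangle\|_\infty\le w_{m-1}+\eta$. Take

$$\mathbf T=(\delta\hat y,\delta\varphi(x)),\qquad V(z,v)=z+\sup_f\langle-b_f,v\rangle-K\sqrt n.$$

For large $K$ independent of $n$, this certifies $n(w_{m-1}+\eta)+K\sqrt n$.

For the lower bound, let $\varphi(x)=\frac12(\mathbf T(x,0,-1)-\mathbf T(x,0,1))$. By duality and rationality of $\varphi$, there are $f\in\mathcal F$ and a rational vector $v$ with

$$\|v\|_1=1,\qquad\sum_xv_x\varphi(x)=0,\qquad\langle v,f\rangle\ge w_m-\eta.$$

Present each $x$ in the support of $v$ exactly $n_x=n|v_x|+O(1)$ times, with predictions 0 and random labels summing to $Y_x$. The statistic depends on the labels only through $\sum_xY_x\varphi(x)$.

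Fix an integer $q\ge1$ with $qv\in2\mathbb Z^{\mathcal X}$. Let $r\ge0$ be the largest multiple of $q$ with $|Y_x|+r|v_x|\le n_x$ for all $x$. Then $\mathbb Er=n-O(\sqrt n)$. Another labelling has sums $Y+rv$, and hence the same statistic. Its regret against $f$ is $\langle Y+rv,f\rangle$. So

$$0\ge\mathbb EV\ge(n-O(\sqrt n))\langle v,f\rangle-A.$$

Let $n\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 4.** As in Peng and Rubinstein (2023), the adversary favors a hidden set of experts and neutralizes those that are played. Our coordinatewise information bound is of the kind used by Shamir (2014) and Braverman et al. (2016).

Set $p=1000S/N\le1/80$, $m=100S$ and $\eta=\sqrt N/(400S)$. Draw independent Bernoulli$(p)$ bits $\theta_1,\dots,\theta_N$. For each epoch of $m$ rounds, form $\theta'$ by keeping each bit of $\theta$ with probability $0.9$ and otherwise resampling it.

Expert $i$ has loss $(1-\xi_{t,i})/2$, where the rewards $\xi_{t,i}=\pm1$ are conditionally independent. Their mean is $\eta\theta_i'$ if $i$ was not played earlier in the epoch, and 0 otherwise. Rounds after the last complete epoch have mean-zero rewards. This adversary does not depend on the strategy, so we may fix the seed.

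*The benchmark.* With probability at least $0.9$, the support of $\theta$ has at least $5m$ elements. On this event, a uniformly chosen member of the support earns at least $0.7\eta m$ per epoch in expectation. So the best expert earns at least $0.6\eta m$ per epoch.

*The learner.* Let $E$ be the set of experts played in an epoch, and let $V$ be the state at its start. The learner earns $\eta X$, where $X=\mathbb E\sum_{i\in E}\theta_i'$. It suffices to show $X\le0.4m$.

Fix $V$ and $\theta'_{-i}$. Let $P_i^b$ be the law of the epoch's states when it is run from $V$ with $\theta_i'=b$. Put $\phi_i=P_i^1(i\in E)$, so that $X=\sum_i\mathbb E\theta_i'\phi_i$. Comparing Hellinger distance with relative entropy gives

$$\phi_i\le2P_i^0(i\in E)+2\,\mathrm{KL}(P_i^0\|P_i^1).$$

Let $b_{t,i}$ be the mean of $\xi_{t,i}$ given $\theta'$ and the epoch's states through time $t$, in the run with $\theta'_i=0$. The one-step likelihood ratio of $P_i^1$ to $P_i^0$ is $1+\eta b_{t,i}$ if $i$ was not played earlier, and 1 otherwise. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$,

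$$\mathrm{KL}(P_i^0\|P_i^1)\le\eta^2\sum_t\mathbb E_{P_i^0}b_{t,i}^2.$$

Given $\theta'$ and the earlier states, the rewards are independent and the next state has $S$ bits. Pinsker's inequality therefore gives $\sum_{i:\theta_i'=0}\mathbb E[b_{t,i}^2\mid\theta',V]\le2S$. Hence

$$Y:=\sum_i\mathbb E(1-\theta_i')\phi_i\le2m+4\eta^2mS.\tag{4}$$

It remains to account for what $V$ already knows. Let $I_i=I(\theta_i';V,\theta'_{-i})$. The Donsker–Varadhan inequality gives $\mathbb E\theta_i'\phi_i\le I_i+(e-1)p\,\mathbb E\phi_i$, so

$$X\le\sum_iI_i+2p(X+Y).\tag{5}$$

Let $R_u$ contain each index independently with probability $u$, and let $\Psi(u)=I(\theta_{R_u};V\mid R_u)\in[0,S]$. Since the bits of $\theta$ are independent,

$$\Psi'(u)=\sum_iI\big(\theta_i;V,\theta_{R_u\setminus\{i\}}\mid R_u\big).$$

This is nondecreasing in $u$, so $\Psi'(0.9)\le10S$. Data processing gives $\sum_iI_i\le\Psi'(0.9)$. Combining this with (4) and (5),

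$$X\le20S+8pm+16p\eta^2mS\le0.4m.$$

The regret is at least $0.1\,\eta m\lfloor n/m\rfloor\ge cn\sqrt N/S$. ∎
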